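# Exact Cooperative Seeking of an Arbitrarily Fast Source with the Fewest Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents which must locate the minimiser of a time-varying scalar field from one field value per agent per iteration. The field is an unknown analytic function of position and of $m$ hidden parameters, which may jump arbitrarily at every iteration. We prove that $m+1$ agents, in any formation and with arbitrarily small random dither, can reconstruct the current field with vanishing error. Under the Polyak-Łojasiewicz inequality, the error in the source location has finite expected sum over an infinite horizon. The law requires no model of the field or of its motion. We also show that $m$ agents do not suffice in general, and that the threshold for a deterministic law to achieve vanishing average error is exactly $2m+1$. Neither threshold depends on the dimension of the space.

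## 1 Introduction

A sensor moving through a changing field cannot directly tell whether a change in its reading was caused by its own motion or by the field. Extremum seeking usually resolves this ambiguity by separating time scales, so that the field is nearly frozen while it is probed. A network offers an alternative, since simultaneous readings all belong to the same field. This paper asks whether such readings can replace time-scale separation completely, and how many are required.

For a single agent, high-frequency dither gives practical tracking of a moving minimiser [2]. Perfect tracking is obtained in [3] for strongly convex costs, using frequencies and gains which grow without bound.

Networks typically hold a formation and follow an estimated gradient [4]. Michael, Manzie, Wood, Zelazo and Shames [1] analyse this approach in discrete time, without time-scale separation, for fields satisfying the Polyak-Łojasiewicz (PL) inequality. Their gradient error bound requires at least $d+1$ agents spanning $\mathbb R^d$. Their guarantee is a neighbourhood of the source which grows with the drift, the condition number and the gradient error. Dependence on the condition number persists for first-order methods with exact gradients when the variation is unstructured [5]. Other designs exploit a model of the variation [6], or learn linear dynamics for the parameters of a cost of known form [7].

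The closest results on the number of readings come from identification. For a *known* analytic model with $m$ parameters, $2m+1$ generic experiments distinguish all distinguishable parameter values [8]. Embedding theory gives the same count [9], and reduces it to $m+1$ for almost-everywhere injectivity [10]. An *unknown* linear model can be identified from $m+1$ entries per sample [11]. An unknown low-dimensional subset of a finite-dimensional space can be identified from its images under sufficiently many generic linear maps [12]. Here the unknown model is nonlinear and lies in a function space, the sensors return point values, and the answers must be given online for an adversarial sequence of fields.

**Contributions.** We study fields of the form $J(x,\theta_k)$, where $J$ is analytic and both $J$ and $\theta_k\in\mathbb R^m$ are unknown. In this setting,

- we give a law for $m+1$ agents whose reconstruction error exceeds $\varepsilon$ at only $\operatorname{polylog}(1/\varepsilon)$ iterations in expectation, over all time;
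- we deduce exact localisation of the source, and tracking limited only by the communication lag;
- we remove the lag as well when the field follows unknown continuous autonomous dynamics;
- we prove that the minimal team has $m+1$ agents with randomisation and $2m+1$ without it;
- we show that no team size suffices if analyticity is weakened to infinite differentiability.

The assumption on the field is stronger than that of [1] in requiring analyticity and finitely many parameters. It is weaker in placing no limit on the drift between iterations. Our laws search large finite sets of models and are not computationally efficient.

Section 2 states the problem. Section 3 presents the law and its guarantees, and Section 4 determines the minimal team sizes. Examples follow in Section 5 and conclusions in Section 6.

## 2 Problem Formulation

There are $n$ agents with positions $x_k^{(i)}\in\mathbb R^d$ at iterations $k\ge1$. As in [1], they are single integrators with unconstrained inputs, so a law may specify their positions directly. Agent $i$ reads $y_k^{(i)}=f_k(x_k^{(i)})$, where $f_k:\mathbb R^d\to\mathbb R$ is the current field.

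**Assumption 1 (Network).** The communication graph is fixed, undirected and connected. Agents forward positions and readings by one hop per iteration.

Let $\Delta$ be the diameter of the graph, with $\Delta=1$ for a single agent. Every agent then has the data of iteration $k$ when it chooses its position for iteration $k+\Delta$.

We scale space so that the search region is $X=[-\frac12,\frac12]^d$ and the workspace is $W=[-1,1]^d$. We write $|\cdot|$ for the Euclidean norm and $\|g\|=\max_W|g|$.

**Assumption 2 (Hidden Parameters).** There are finitely many functions $J_1,\dots,J_Q$, real analytic on a neighbourhood of $[-1,1]^{d+m}$, such that the restriction of every $f_k$ to $W$ belongs to the *family*
$$\mathcal F=\{J_q(\cdot,\theta): 1\le q\le Q,\ \theta\in[-1,1]^m\}.$$

We call $q$ the *mode*. Modes allow switching fields, as well as parameters on any compact analytic manifold. The agents know only the upper bound $m$ on the number of parameters. They do not know $Q$, the functions $J_q$, or any bound on these functions.

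The field $f_k$ may be any member of $\mathcal F$, chosen with full knowledge of the past. We require only that the random numbers drawn by the agents at iteration $k$ be independent of that past and of $f_k$.

**Assumption 3 (PL Condition).** Each $f_k$ has a Lipschitz gradient, its minimiser set $\mathcal X_k^*$ meets $X$, and $\frac12|\nabla f_k|^2\ge\mu(f_k-f_k^*)$, where $f_k^*=\min f_k$ and $\mu>0$ is fixed.

Assumption 3 is used only to convert values into distances, through the inequality [13]
$$\tfrac{\mu}{2}\operatorname{dist}(x,\mathcal X_k^*)^2\le f_k(x)-f_k^*.\tag{1}$$

Let $\hat c_k$ be an estimate of the source computed from the data of iterations $1,\dots,k$, and let $e_k=\operatorname{dist}(\hat c_k,\mathcal X_k^*)$. A law is *exact* if $e_k\to0$ almost surely whenever Assumptions 1–3 hold. It is *exact on average* if the same is true of $T^{-1}\sum_{k\le T}e_k$.

**Problem 1.** Find the smallest teams which admit such laws, construct the laws, and bound their errors.

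## 3 Cooperative Field Reconstruction

Fix formation offsets $b^{(i)}$ and a dither amplitude $r>0$ with $|b^{(i)}|_\infty+r\le\frac12$. The agents take the positions
$$x_k^{(i)}=p_k+b^{(i)}+\xi_k^{(i)},\tag{2}$$
where the centre $p_k\in X$ is determined by earlier data and the $\xi_k^{(i)}$ are independent and uniform on $[-r,r]^d$. The offsets are otherwise arbitrary, and may be collinear.

We first grade the possible families. For $\nu\in\mathbb N^{d+m}$, let $T_\nu$ be the tensor Chebyshev polynomial and $|\nu|_1$ its total degree. For an integer $s\ge1$, let $\mathcal A_s$ consist of the families with at most $s$ modes, each of the form
$$J_q=\sum_\nu c_{q,\nu}T_\nu,\qquad |c_{q,\nu}|\le s\,e^{-|\nu|_1/s}.\tag{3}$$
Chebyshev coefficients of a function analytic near a cube decay geometrically ([14, Theorem 8.1], applied in each variable). Hence $\mathcal F\in\mathcal A_s$ for some unknown $s$.

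Constants $C$ may change from line to line. They may depend on $d,m,r,s$, and also on $\mu,\Delta$ in bounds on distances. They never depend on the sequence of fields.

The first lemma says that different fields are rarely close at a random point. It is a form of the classical minimum modulus estimate [15].

**Lemma 1.** For each $s$ there is $\Gamma_s\ge1$, depending only on $s,d,m,r$, with the following property. Let $h$ be the difference of two fields taken from families in $\mathcal A_s$, with $\|h\|\ge e^{-\ell}$ and $\ell\ge1$. If $x$ is uniform on a cube of side $2r$ in $W$, then
$$\mathbb P\big(|h(x)|\le\lambda^{\Gamma_s\ell}\big)\le\Gamma_s\ell\lambda\qquad(0<\lambda\le\tfrac12).$$

*Proof.* See Appendix A.

We need a similar statement for a whole family, whose parameters can be tuned after the readings are seen.

**Definition 1.** The agents' positions *$(\varepsilon,\tau)$-confuse* two sets of fields if there is a field $g$ in the first and a field $g'$ in the second with $\|g-g'\|>\varepsilon$ and $|g-g'|\le\tau$ at every agent.

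**Lemma 2.** Let the modes of $\mathcal P\in\mathcal A_s$ be polynomials of degree at most $D\ge1$. Suppose that either

(a) $n\ge m+1$, and $\mathcal P'$ consists of one field from a family in $\mathcal A_s$; or

(b) $n\ge2m+1$, and $\mathcal P'$ satisfies the same conditions as $\mathcal P$.

For any fixed centre, $\ell\ge1$ and $\lambda\in(0,\frac12]$, the positions (2) $(e^{-\ell},\lambda^{\Gamma_s\ell})$-confuse $\mathcal P$ and $\mathcal P'$ with probability at most $C_0s^2\Gamma_sD^{2m}\ell\lambda$. Here $C_0$ depends only on $m$.

*Proof.* See Appendix B.

The law maintains candidate families at a sequence of *levels* $j$, with parameters
$$\varepsilon_j=e^{-2^j},\quad \tau_j=e^{-j^32^j},\quad \sigma_j=e^{-j^62^j},\quad D_j=j^72^j,\quad \delta_j=e^{-j^2/2}.$$
Choose an integer $j_1\ge2\Gamma_1$ such that
$$C_0\,j^6\,2^jD_j^{2m}e^{-j^2}\le\delta_j\qquad\text{for all }j\ge j_1.\tag{4}$$
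For $j\ge j_1$, put $s_j=\max\{s\le j:\Gamma_s\le j/2\}$, so that $s_j\to\infty$. Let $\mathcal H_j$ be the finite set of families in $\mathcal A_{s_j}$ whose modes have degree at most $D_j$ and Chebyshev coefficients in $\sigma_j^2\mathbb Z$. None of these choices depends on $\mathcal F$.

**Lemma 3.** We have $\log|\mathcal H_j|\le C2^{j(d+m+2)}$. If $\mathcal F\in\mathcal A_s$, there is $j_0=j_0(s,d,m,r)\ge j_1$ such that the following hold for the positions (2) with any fixed centre.

(a) For $j\ge j_0$, some $\mathcal P_j^*\in\mathcal H_j$ contains a field within $\sigma_j/2$ of each field in $\mathcal F$.

(b) Let $n\ge m+1$, $j\ge j_0$, $\mathcal P\in\mathcal H_j$ and $f\in\mathcal F$. Then $\mathcal P$ and $\{f\}$ are $(\varepsilon_j,3\tau_j)$-confused with probability at most $\delta_j$. The same bound holds for $(\tau_j,3\sigma_j)$-confusion.

(c) Let $n\ge2m+1$ and $j\ge j_1$. Any two members of $\mathcal H_j$, equal or not, are $(\varepsilon_j,3\tau_j)$-confused with probability at most $\delta_j$.

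*Proof.* See Appendix C.

A field *fits iteration $k$ within $\tau$* if it differs from $y_k^{(i)}$ by at most $\tau$ at $x_k^{(i)}$, for every $i$. Let $V_{j,k}$ be the set of candidates in $\mathcal H_j$ which, for each $t<k$, contain a field fitting iteration $t$ within $\sigma_j$.

**Algorithm 1 (Multilevel Voting).** Set $p_1=\dots=p_\Delta=0$ and use the positions (2). On receiving the data of iteration $k$, each agent does the following.

1. For each level $j_1\le j\le k$, every candidate in $V_{j,k}$ which contains a field fitting iteration $k$ within $2\tau_j$ *nominates* one such field.
2. Select the highest level $j$ at which more than half of $V_{j,k}$ made a nomination.
3. Let $\hat f_k$ be a nominee of that level which has the most nominees of that level within distance $2\varepsilon_j$, counted with multiplicity. If no level was selected, let $\hat f_k=0$.
4. Let $\hat c_k$ minimise $\hat f_k$ over $X$, and set $p_{k+\Delta}=\hat c_k$.

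Ties are broken lexicographically. All agents therefore obtain the same result, and no leader is needed.

Each level is a variant of the halving algorithm [16]. A single level would retain a small error probability at every iteration. The use of all levels, with separate tolerances for elimination and nomination, makes these probabilities summable.

**Theorem 1.** Let Assumptions 1–2 hold and let $n\ge m+1$. For every $\varepsilon\in(0,1]$, Algorithm 1 satisfies
$$\mathbb E\,\#\{k\ge1:\|\hat f_k-f_k\|>\varepsilon\}\le C\log^{d+m+2}(2/\varepsilon).\tag{5}$$
In particular, $\|\hat f_k-f_k\|\to0$ and $f_k(\hat c_k)-\min_Xf_k\to0$ almost surely. If Assumption 3 also holds, the law is exact and
$$\mathbb E\sum_{k=1}^\infty\operatorname{dist}(\hat c_k,\mathcal X_k^*)\le C.\tag{6}$$
These statements remain true for any other rule which selects $p_k\in X$ from earlier data.

*Proof.* See Appendix D.

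Thus the network asymptotically does as well as an observer who sees the entire field with a lag of $\Delta$ iterations.

**Corollary 1.** Let Assumptions 1–3 hold and let $n\ge m+1$. Suppose, as in [1], that $|f_{k+1}-f_k|\le\eta_0$ everywhere and $|f_{k+1}^*-f_k^*|\le\eta^*$. Then, almost surely,
$$\limsup_{k\to\infty}\tfrac12\operatorname{dist}(p_k,\mathcal X_k^*)^2\le\frac{\Delta(\eta_0+\eta^*)}{\mu}.\tag{7}$$
If instead the source is a single point $c_k$ with $|c_{k+1}-c_k|\le v$, then $\limsup_k|p_k-c_k|\le\Delta v$ almost surely.

*Proof.* By Theorem 1, $\operatorname{dist}(p_{k+\Delta},\mathcal X_k^*)\to0$. Each $x\in\mathcal X_k^*$ satisfies $f_{k+\Delta}(x)-f_{k+\Delta}^*\le\Delta(\eta_0+\eta^*)$. Now (1) and the triangle inequality give (7). The second claim follows from the triangle inequality alone. ∎

The corresponding bound in [1] contains a term of at least $L(\eta_0+\eta^*)/\mu^2$, where $L$ is the Lipschitz constant of the gradient, and a further term due to the formation. Under Assumption 2, the bound (7) for the centre replaces $L/\mu$ by the diameter of the graph and has no formation term.

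If the field has autonomous dynamics, the lag can be removed by Lorenz's method of analogues [17].

**Corollary 2.** Let Assumptions 1–3 hold and let $n\ge m+1$. Suppose that $f_{k+1}=\Phi(f_k)$ on $W$, for an unknown continuous map $\Phi:\mathcal F\to\mathcal F$. For $k>\Delta$, let $t(k)$ minimise $\|\hat f_t-\hat f_k\|+1/t$ over $1\le t\le k-\Delta$, and choose $p_{k+\Delta}$ to minimise $\hat f_{t(k)+\Delta}$ over $X$. Then $\operatorname{dist}(p_k,\mathcal X_k^*)\to0$ almost surely.

*Proof.* Work on the event that $\|\hat f_k-f_k\|\to0$. Given $\varepsilon>0$, take $t_0\ge1/\varepsilon$ such that this error is at most $\varepsilon$ from $t_0$ onwards. Since $\mathcal F$ is compact, finitely many members of $\{f_t:t\ge t_0\}$ form an $\varepsilon$-net of that set. The minimum defining $t(k)$ is therefore at most $4\varepsilon$ for all large $k$.

It follows that $t(k)\to\infty$ and $\|f_{t(k)}-f_k\|\to0$. Uniform continuity of $\Phi^\Delta$ gives $\|\hat f_{t(k)+\Delta}-f_{k+\Delta}\|\to0$, and (1) completes the proof. ∎

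**Remark 1.** Suppose that each reading has an arbitrary error of at most $\sigma_j/2$, with $j\ge j_0$, and that only level $j$ is used. Appendix D shows that the expected number of $k\le T$ with $\|\hat f_k-f_k\|>3\varepsilon_j$ is then at most $C2^{j(d+m+2)}+4\delta_jT$. The long-run mean error in the source location can thus be made to vanish with the noise level, although the permitted noise is very small.

## 4 The Minimal Team

The offsets $\xi_k^{(i)}$ can also be chosen deterministically. The field can then anticipate the positions of the agents, and this costs $m$ further agents.

**Theorem 2.** Let Assumptions 1–3 hold and let $n\ge2m+1$. There is a deterministic law of the form (2), with $\xi_k^{(i)}\in[-r,r]^d$ and using no knowledge of $\mathcal F$, such that
$$\sum_{k\le T}e_k\le\exp\big(C\sqrt{\log T}\big)=T^{o(1)}\qquad(T\ge2).$$

*Proof.* See Appendix E.

Neither team size can be reduced, even for a known family of well-conditioned convex fields with small drift.

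**Theorem 3.** Let $d\ge1$ and $\eta\in(0,1)$. Consider the following cases.

(a) $1\le n\le m$, with arbitrary laws and a family satisfying Assumption 2.

(b) $1\le n\le2m$, with deterministic laws and a family satisfying Assumption 2.

(c) Any $n\ge1$, with arbitrary laws and a finite family of $C^\infty$ fields.

In each case there are such a family and a constant $e_*>0$ with the following properties. All fields have Hessians between $(1-\eta)I$ and $(1+\eta)I$ and minimisers in $X$, and any two differ by at most $\eta$ on $\mathbb R^d$. For every law, even one which knows the family, some admissible sequence of fields gives
$$\liminf_{T\to\infty}\frac1T\sum_{k\le T}e_k\ge e_*\quad\text{almost surely}.$$

*Proof.* See Appendix F.

Theorems 1–3 give the following answer to Problem 1.

**Corollary 3.** For all $d,m\ge1$, an exact law exists if and only if $n\ge m+1$. A deterministic law which is exact on average exists if and only if $n\ge2m+1$.

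## 5 Examples

The table lists sufficient team sizes for several kinds of variation. In each case the spatial profiles are analytic and unknown, and the parameters range over a bounded set.

| Variation of the field | $m$ | Randomised | Deterministic |
|---|---|---|---|
| Switching among finitely many fields | $0$ | $1$ | $1$ |
| Source on an unknown analytic track in $\mathbb R^d$ | $1$ | $2$ | $3$ |
| Source translating freely in $\mathbb R^d$ | $d$ | $d+1$ | $2d+1$ |
| Planar plume with varying position, heading and strength | $4$ | $5$ | $9$ |
| $K$ planar sources with varying positions and strengths | $3K$ | $3K+1$ | $6K+1$ |

In the second row, two agents suffice in every dimension, although for $d\ge2$ their simultaneous readings do not determine a gradient. Fields in the last two rows need not satisfy the PL inequality. Theorem 1 still reconstructs them, and $f_k(\hat c_k)$ approaches the global minimum over $X$.

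## 6 Conclusion

For analytic fields with $m$ hidden parameters, simultaneous readings can replace time-scale separation entirely. The required number of agents is determined by $m$, and is independent of the spatial dimension, the conditioning and the speed of the source. It is $m+1$ with random dither. For deterministic laws with vanishing average error it is $2m+1$.

We have not determined whether a deterministic team of that size can achieve $e_k\to0$, nor the best exponent in (5). Efficient computation at the minimal team size also remains open.

## References

[1] E. Michael, C. Manzie, T. A. Wood, D. Zelazo and I. Shames. Gradient free cooperative seeking of a moving source. arXiv:2201.00446, 2022.

[2] W. Wang, Y. Tan and Y. Pu. Model-free output tracking of nonlinear systems via high-frequency dither. arXiv:2611.36968, 2026.

[3] C. T. Yilmaz, M. Diagne and M. Krstic. Perfect tracking of time-varying optimum by extremum seeking. arXiv:2402.14178, 2024.

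[4] P. Ögren, E. Fiorelli and N. E. Leonard. Cooperative control of mobile sensor networks: adaptive gradient climbing in a distributed environment. *IEEE Trans. Automatic Control*, 49, 2004.

[5] L. Madden, S. Becker and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400, 2020.

[6] G. Bianchin and B. Van Scoy. The internal model principle of time-varying optimization. arXiv:2407.08037, 2024.

[7] S. Tripathi and M. Raissi. Cooperative learning of shared latent dynamics for distributed online optimization. arXiv:2611.15953, 2026.

[8] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science*, 12, 2002.

[9] T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *J. Statistical Physics*, 65, 1991.

[10] K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33, 2020.

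[11] D. L. Pimentel-Alarcón, N. Boston and R. D. Nowak. A characterization of deterministic sampling patterns for low-rank matrix completion. *IEEE J. Selected Topics in Signal Processing*, 10, 2016.

[12] J. Tachella, D. Chen and M. Davies. Sensing theorems for unsupervised learning in linear inverse problems. *J. Machine Learning Research*, 24, 2023.

[13] H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[14] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

[15] B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[17] E. N. Lorenz. Atmospheric predictability as revealed by naturally occurring analogues. *J. Atmospheric Sciences*, 26, 1969.

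[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 133, 1968.

[19] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[20] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[21] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

## Appendix A. Proof of Lemma 1

On the product of Bernstein ellipses with parameter $e^{1/(2s)}$ we have $|T_\nu|\le e^{|\nu|_1/(2s)}$. By (3), there are therefore $\rho>0$ and $M\ge1$, depending only on $s,d,m$, such that $h$ is holomorphic and bounded by $M$ on the complex $\rho$-neighbourhood of $W$.

Choose $x_0\in W$ with $|h(x_0)|\ge e^{-\ell}$. For any $y\in W$, the function
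$$g(t)=h(x_0+t(y-x_0))/M$$
is holomorphic and bounded by $1$ on the fixed convex domain
$$U=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\rho/(2\sqrt d)\}.$$
Let $\psi$ map $U$ conformally onto the unit disc, with $\psi(0)=0$. There is a constant $a<1$ such that $|\psi(t)|\le a$ and $|\psi(t)-\psi(t')|\ge|t-t'|/C$ for $t,t'\in[0,1]$. Put $G=g\circ\psi^{-1}$ and $a'=(1+a)/2$. Then $|G|\le1$ and $|G(0)|\ge e^{-C\ell}$.

By Jensen's formula, $G$ has at most $C\ell$ zeros in $|z|\le a'$, counted with multiplicity. Let $B$ be their Blaschke product for the unit disc. The function $-\log|G/B|$ is non-negative and harmonic in $|z|<a'$, and is at most $C\ell$ at the origin. Harnack's inequality gives $|G/B|\ge e^{-C\ell}$ on $|z|\le a$.

The Blaschke factor of a zero $z_i$ has modulus at least $|z-z_i|/2$. If $t\in[0,1]$ and $\psi(t)$ is at distance at least $\lambda$ from all these zeros, it follows that
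$$|g(t)|\ge e^{-C\ell}(\lambda/2)^{C\ell}>\lambda^{\Gamma_s\ell},$$
provided that $\Gamma_s$ is large enough. The remaining $t\in[0,1]$ have measure at most $C\ell\lambda$.

Thus $E=\{x\in W:|h(x)|\le\lambda^{\Gamma_s\ell}\}$ occupies a fraction at most $C\ell\lambda$ of every segment from $x_0$ to the boundary of $W$. Polar coordinates about $x_0$ give $\operatorname{vol}E\le dC\ell\lambda\operatorname{vol}W$. Dividing by $(2r)^d$ and enlarging $\Gamma_s$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

We use the following consequence of Warren's theorem [18], given in [19]. If $K\ge p\ge1$, then $K$ real polynomials of degree at most $D$ in $p$ variables realise at most $(8eDK/p)^p$ sign patterns in $\{-,0,+\}^K$. We combine it with a sampling argument in the style of [20].

Let $p=m$ in case (a) and $p=2m$ in case (b). Discarding agents can only increase the probability of confusion, so we keep exactly $p+1$ of them. Let $\pi$ be the resulting probability, and put $\tau=\lambda^{\Gamma_s\ell}$ and $\beta=\Gamma_s\ell\lambda$.

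The differences $h=g-g'$, with $g\in\mathcal P$ and $g'\in\mathcal P'$, form at most $s^2$ classes, each indexed by a parameter in $[-1,1]^p$. For fixed $x$, the value $h(x)$ is a polynomial of degree at most $D$ in that parameter. For each difference with $\|h\|>e^{-\ell}$, let
$$S_h=\{x\in W:|h(x)|\le\tau\}.$$
By Lemma 1, $S_h$ has probability at most $\beta$ under the distribution of each agent. Confusion means that all agents lie in one set $S_h$.

Let $N=\lfloor1/(2(p+1)\beta)\rfloor$. If $N=0$, the claim is trivial for $C_0\ge2(p+1)$. Otherwise $N\ge1/(4(p+1)\beta)$. Draw $N$ independent points from the distribution of each agent, giving $K=(p+1)N$ points in all. A *trace* is the set of indices of the points which lie in some given $S_h$.

Within each class, the trace is determined by the signs of the $K$ polynomials $h(x)^2-\tau^2$, one for each sampled point $x$. There are therefore at most $s^2(16eDK)^p$ traces. This bound also holds for $p=0$.

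Now consider any of the $N^{p+1}$ ways to choose one index for each agent. With probability $\pi$, the chosen points lie in a common set $S_h$. Condition on these points and fix such a set. The other points are independent of the chosen ones, so with probability at least $1-K\beta\ge\frac12$ none of them lies in it. In that case the chosen indices form a trace.

Different choices give different traces. Taking expectations,
$$\tfrac12\pi N^{p+1}\le s^2\big(16eD(p+1)N\big)^p.$$
Hence $\pi\le2s^2(16eD(p+1))^p/N\le C_0s^2D^{2m}\beta$. ∎

## Appendix C. Proof of Lemma 3

By repeating modes, we may assume that each candidate has exactly $s_j\le j$ modes. A mode has at most $(D_j+1)^{d+m}$ coefficients, each taking at most $3j\sigma_j^{-2}$ values. Thus
$$\log|\mathcal H_j|\le j(D_j+1)^{d+m}\log(3j\sigma_j^{-2})\le C2^{j(d+m+2)}.$$

For (a), take $j$ large enough that $s_j\ge s$. Truncate each series (3) at degree $D_j$, and round its coefficients towards zero to multiples of $\sigma_j^2$. The resulting family belongs to $\mathcal H_j$. Its uniform error is at most
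$$Ce^{-D_j/(2s)}+(D_j+1)^{d+m}\sigma_j^2,$$
which is at most $\sigma_j/2$ for all large $j$. This defines $j_0$.

For (b) and (c), apply Lemma 2 in $\mathcal A_{s_j}$ with $\lambda=e^{-j^2}$. Since $\Gamma_{s_j}\le j/2$, its tolerance is at least $e^{-j^3\ell/2}$. For $\ell=2^j$ this equals $\sqrt{\tau_j}\ge3\tau_j$. For $\ell=j^32^j$ it equals $\sqrt{\sigma_j}\ge3\sigma_j$. In both cases, (4) bounds the probability by $\delta_j$. ∎

## Appendix D. Proof of Theorem 1

Let $\mathbb P_k$ and $\mathbb E_k$ denote conditioning on $f_k$ and on everything before iteration $k$. This fixes $p_k$ and all the sets $V_{j,k}$, so Lemma 3 applies conditionally. We consider only levels $j\ge j_0$. For these, $\mathcal P_j^*\in V_{j,k}$ for all $k$, and so $V_{j,k}$ is never empty.

*Step 1: few iterations are novel.* Call iteration $k$ *novel at level $j$* if $k<j$, or if at most half of the candidates in $V_{j,k}$ contain a field $g$ with $\|g-f_k\|\le\tau_j$. Novelty is determined before the dither of iteration $k$ is drawn.

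Suppose that $k\ge j$ is novel. A candidate which contains no such field can belong to $V_{j,k+1}$ only if it is $(\tau_j,3\sigma_j)$-confused with $\{f_k\}$. By Lemma 3(b),
$$\mathbb E_k|V_{j,k+1}|\le(\tfrac12+\delta_j)|V_{j,k}|\le\tfrac34|V_{j,k}|.$$
By concavity, $\log|V_{j,k}|$ falls by at least $\log(4/3)>\frac14$ in conditional expectation. This quantity is non-negative and never increases with $k$. Summing over $k$ gives
$$\mathbb E\,\#\{k:k\text{ is novel at level }j\}\le L_j:=j+4\log|\mathcal H_j|\le C2^{j(d+m+2)}.\tag{8}$$

*Step 2: votes are rarely misleading.* Call level $j$ *misleading* at iteration $k$ if at least a quarter of the candidates in $V_{j,k}$ are $(\varepsilon_j,3\tau_j)$-confused with $\{f_k\}$. Lemma 3(b) and Markov's inequality give
$$\mathbb P_k(\text{level }j\text{ is misleading})\le4\delta_j.\tag{9}$$

Suppose that level $j$ is selected and is not misleading. Call a nominee *good* if it is within $\varepsilon_j$ of $f_k$. There are more than $|V_{j,k}|/2$ nominees, and fewer than $|V_{j,k}|/4$ of them fail to be good. The good nominees therefore form a strict majority, and they are all within $2\varepsilon_j$ of one another.

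By the choice of $\hat f_k$, its $2\varepsilon_j$-ball also contains a strict majority of the nominees. It thus contains a good one, and
$$\|\hat f_k-f_k\|\le3\varepsilon_j.\tag{10}$$

*Step 3: summing over time.* Fix $j\ge j_0$, and suppose that iteration $k$ is not novel at level $j$. Let $i_k\in[j,k]$ be the highest level at which it is not novel. This index is also determined before the dither is drawn.

At level $i_k$, more than half of the candidates make a nomination. The selected level is therefore at least $i_k$. By (9) and (10),
$$\mathbb P_k\big(\|\hat f_k-f_k\|>3\varepsilon_j\big)\le4\sum_{l\ge i_k}\delta_l\le C\delta_{i_k}.$$
An iteration with $i_k=i$ is novel at level $i+1$. By (8), the expected number of such iterations is at most $L_{i+1}$. Adding the iterations which are novel at level $j$, we obtain
$$\mathbb E\,\#\{k:\|\hat f_k-f_k\|>3\varepsilon_j\}\le L_j+C\sum_{i\ge j}L_{i+1}e^{-i^2/2}\le C2^{j(d+m+2)}.$$
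Given $\varepsilon$, take the least $j\ge j_0$ with $3\varepsilon_j\le\varepsilon$. Then $2^j\le C\log(2/\varepsilon)$, which proves (5). Applying (5) with $\varepsilon=1,\frac12,\frac13,\dots$ gives almost sure convergence.

*Step 4: the source location.* Put $G_k=f_k(\hat c_k)-\min_Xf_k$. Then $G_k\le2\|\hat f_k-f_k\|$. Also $G_k\le C$, since $\mathcal F$ is bounded. By (5),
$$\mathbb E\sum_k\sqrt{G_k}=\int_0^{\sqrt C}\mathbb E\,\#\{k:G_k>t^2\}\,dt$$
is bounded by a constant, because powers of $\log(1/t)$ are integrable at zero. Under Assumption 3, (1) gives $e_k\le\sqrt{2G_k/\mu}$, and (6) follows. No property of the centres was used except that they lie in $X$ and depend only on earlier data. ∎

For Remark 1, suppose that the readings have errors of at most $\sigma_j/2$. The candidate $\mathcal P_j^*$ is still never eliminated, and a field within $\tau_j$ of $f_k$ still fits within $2\tau_j$. Fits within $\sigma_j$ and $2\tau_j$ imply agreement with $f_k$ at the agents within $3\sigma_j$ and $3\tau_j$, respectively. Steps 1 and 2 therefore apply at level $j$, and give the bound $L_j+4\delta_jT$.

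## Appendix E. Proof of Theorem 2

It suffices to treat $\Delta=1$. In general, we run a separate copy of the law on each residue class of iterations modulo $\Delta$. The law uses iterative reweighting, as in [21].

Divide time into epochs $j=j_1,j_1+1,\dots$ of length $T_j=\lceil1/\delta_j\rceil$. In epoch $j$, "confused" means $(\varepsilon_j,3\tau_j)$-confused, and each $\mathcal P\in\mathcal H_j$ starts with weight $w(\mathcal P)=1$. At an iteration which begins with total weight $Z$, do the following.

1. Choose the offsets so that the sum of $w(\mathcal P)w(\mathcal P')$ over confused ordered pairs is at most $\delta_jZ^2$. Such offsets exist by Lemma 3(c) and averaging.
2. Take the readings. A candidate of positive weight *survives* if it contains a field which fits them within $\sigma_j$. Give all other candidates weight zero.
3. Choose the survivor $\mathcal P_0$ whose confused partners have the least total weight, and let $\hat f_k$ be one of its fitting fields. If there is no survivor, let $\hat f_k=0$.
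4. Double the weight of each survivor confused with $\mathcal P_0$. Let $p_{k+1}=\hat c_k$ minimise $\hat f_k$ over $X$.

If the survivors have total weight at most $Z/2$ before doubling, the new total is at most $Z$. Otherwise, a weighted average over the survivors shows that the partners of $\mathcal P_0$ have weight at most $\delta_jZ^2/(Z/2)=2\delta_jZ$. In either case the new total is at most $(1+2\delta_j)Z$. Throughout the epoch, the total weight is therefore at most $e^4|\mathcal H_j|$.

Let $j\ge j_0$. The candidate $\mathcal P_j^*$ always survives, since it contains a field $g$ with $\|g-f_k\|\le\sigma_j/2$. At every agent, $|g-\hat f_k|\le2\sigma_j\le3\tau_j$. Hence, unless the weight of $\mathcal P_j^*$ is doubled, we have $\|g-\hat f_k\|\le\varepsilon_j$ and so $\|\hat f_k-f_k\|\le2\varepsilon_j$.

That weight is doubled at most $\log_2|\mathcal H_j|+6$ times, and $e_k\le\sqrt d$ at every iteration. By (1), the sum of $e_k$ over epoch $j$ is at most
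$$\sqrt d\,(\log_2|\mathcal H_j|+6)+T_j\sqrt{8\varepsilon_j/\mu}\le C2^{j(d+m+2)}.$$
The epochs before $j_0$ contribute a constant. Every epoch begun by iteration $T$ has $j\le j_1+1+\sqrt{2\log T}$. Summing over epochs proves the theorem. ∎

## Appendix F. Proof of Theorem 3

Adding agents can only help a law, so we take $n=m$ in (a) and $n=2m$ in (b). Fix finitely many distinct points $t_a\in[0,\eta/8]$, using $n+2$ points in (a) and (b), and $2n$ points in (c). Put $\beta_a=t_a/\cos t_a$. All our fields have the form
$$g_{a,\phi}(x)=\tfrac12|x|^2-\beta_a\sin x_1+\alpha\phi(x_1),$$
where $\phi$ ranges over a bounded subset of $C^2(\mathbb R)$.

For small $\alpha>0$, these fields satisfy the stated bounds on Hessians and differences, and their minimisers lie in $X$. The first coordinate of the minimiser solves $t-\beta_a\cos t+\alpha\phi'(t)=0$. It therefore equals
$$t_a-\frac{\alpha\phi'(t_a)}{1+\beta_a\sin t_a}+O(\alpha^2),$$
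uniformly in $a$ and $\phi$. Consequently, for any fixed $\gamma>0$ and all small $\alpha$, the following *separation property* holds. If $|\phi'(t_a)-\tilde\phi'(t_a)|\ge\gamma$, then every point is at distance at least $\alpha\gamma/4$ from the minimiser of at least one of $g_{a,\phi}$ and $g_{a,\tilde\phi}$.

In (a) and (b) we use
$$\phi_u(t)=\sum_{l=1}^{n+1}u_l\sin(lt),\qquad u\in\mathbb R^{n+1}.$$
For $u\ne0$, the derivative $\phi_u'$ is a non-zero polynomial of degree at most $n+1$ in $\cos t$. It cannot vanish at all $n+2$ points $t_a$. By compactness, there is $\gamma>0$ such that
$$\max_a|\phi_u'(t_a)|\ge\gamma|u|\qquad\text{for all }u.\tag{11}$$
Moreover, for any positions of the $n$ agents, there is $w\ne0$ such that $\phi_w$ vanishes at the first coordinate of every agent.

*Case (a).* At each iteration, independently draw $a$ uniformly and draw $u$ uniformly from the unit sphere of $\mathbb R^{m+1}$. The field is $g_{a,\phi_u}$. Spherical coordinates show that Assumption 2 holds.

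Condition on the past, on the positions and on the random numbers used by the law so far. Take $w$ as above with $|w|=1$. By (11), there is $a^*$ with $|\phi_w'(t_{a^*})|\ge\gamma$. The event $\{a=a^*,\ |u\cdot w|\ge\frac12\}$ has a probability $\pi_0>0$ which depends only on $m$.

The reflection $u\mapsto u-2(u\cdot w)w$ preserves this event, the distribution of $u$ and all the readings. By the separation property, $e_k\ge\alpha\gamma/4$ with conditional probability at least $\pi_0/2$. The strong law for bounded martingale differences gives the claim with $e_*=\pi_0\alpha\gamma/8$.

*Case (b).* For each $l\in\{1,\dots,2m+1\}$, split the other indices into two sets $I_l,I_l'$ of size $m$. Define two $m$-dimensional cubes in $[-1,1]^{2m+1}$ by
$$A_l=\{u:u_l=1,\ u_i=0\text{ for }i\in I_l'\},\qquad B_l=\{u:u_l=0,\ u_i=0\text{ for }i\in I_l\}.$$
The fields $g_{a,\phi_u}$, with $u$ in any of these cubes, satisfy Assumption 2.

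The positions chosen by a deterministic law are known in advance. Scale the corresponding vector $w$ so that $w_l=|w|_\infty=1$ for some $l$. Then $w=u-u'$ with $u\in A_l$ and $u'\in B_l$. By (11), there is $a$ with $|\phi_w'(t_a)|\ge\gamma$.

The fields $g_{a,\phi_u}$ and $g_{a,\phi_{u'}}$ give the same readings, and hence the same estimate. Let $f_k$ be the one whose minimiser is further from this estimate. Then $e_k\ge\alpha\gamma/4$ at every iteration.

*Case (c).* Take $C^\infty$ functions $\chi_1,\dots,\chi_{2n}$ with disjoint compact supports and $\chi_a'(t_a)=1$. At each iteration, independently draw one of the $4n$ fields $g_{a,\pm\chi_a}$ uniformly.

With conditional probability at least $\frac12$, no agent has its first coordinate in the support of $\chi_a$. The readings then do not depend on the sign. The separation property with $\gamma=2$ gives $e_k\ge\alpha/2$ with conditional probability at least $\frac14$. The claim follows as in case (a). ∎
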